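\documentclass[10pt]{article}

\usepackage{graphicx}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[sort]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\title{Rademacher Complexity of Negatively Dependent Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
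  We show that a training set drawn by a negatively dependent sampling design
  generalizes as well, up to a universal constant, as one whose points are
  included independently. The comparison holds for every class of losses, and
  indeed for every convex function of the sampling error. It assumes only the
  negative correlation inequalities used to prove scalar Chernoff bounds. In
  particular, those inequalities imply the matrix Bernstein inequality, for
  which earlier proofs needed control of conditional distributions. For
  negatively associated designs of fixed size, and for determinantal designs,
  we also prove a symmetrization inequality and a high-probability risk bound
  in terms of the Rademacher complexity of the observed sample.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A basic task of learning theory is to relate the loss of a prediction rule on
a sample to its loss on the population from which the sample came. Given a
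population $z_1,\ldots,z_M$ and a class $\cH$ of loss functions, one wants the
sample average of $h$ to be close to $M^{-1}\sum_i h(z_i)$ for all $h\in\cH$
at once. When the sample $Z_1,\ldots,Z_n$ consists of independent uniform
draws, the largest discrepancy is governed by the Rademacher complexity
\[
\Rad_n(\cH)=\E\sup_{h\in\cH}\frac1n\sum_{j=1}^n\eps_j h(Z_j),
\]
in which the $\eps_j$ are independent random signs \citep{BM02}. Many samples,
however, are made dependent on purpose. Stratified and pivotal survey designs,
determinantal coresets \citep{TBA19,BGST24}, dependent leverage-score sampling
in active learning \citep{SCMW24} and randomized rounding under matroid
constraints \citep{CVZ10} all make the selected points repel one another.

For one nonnegative loss function, repulsion is known to be harmless: the usual
Chernoff bounds survive \citep{PS97}. Learning needs a supremum over a class,
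and here the matter has not been settled. {\em Is a negatively dependent sample
always as good as an independent one, uniformly over an arbitrary class?}
\citet{Hoeffding63} showed that it is for uniform sampling without replacement.
Results for more general designs either take a union bound over a
discretization of the class, or treat one particular norm under a stronger
assumption on the design. Even for the spectral norm, \citet{HO14} pointed out
that the inequalities for independent sums were not known to follow from
negative correlation.

We answer the question affirmatively. Let $\xi\in\{0,1\}^M$ record which points
are selected, let $p=\E\xi$, and let $\xi^*$ have independent coordinates with
the same means. We prove that if $\xi$ is negatively correlated, then
\[
\E\Psi(\xi-p)\le\E\Psi\big(C(\xi^*-p)\big)
\qquad\text{for every convex }\Psi:\R^M\to\R,
\]
with a universal constant $C$. More generally, we characterize the random
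weightings of a population for which such a comparison holds. Under a somewhat
stronger assumption, we prove that the Rademacher complexity of the dependent
sample itself controls the generalization error. None of our bounds loses a
logarithm of the sample size or the population size.

\S\ref{sec:preliminaries} defines the notions of dependence, risk and
complexity that we use. \S\ref{sec:results} proves the comparison and the
empirical bounds, and states the inequalities on which they rest.
\S\ref{sec:discussion} relates the results to earlier work and gives
applications. The remaining proofs are in the Appendix.

\section{Sampling, Complexity, and Convex Order}
\label{sec:preliminaries}

We need a description of repulsive designs, a way of estimating risk from them,
and an ordering in which to compare one design with another.

\paragraph{Notation} A {\bf sample} is a random subset $\xi$ of
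$\{1,\ldots,M\}$, and we identify subsets with their indicator vectors. Its
inclusion probabilities are $p_i=\P(i\in\xi)>0$. Given $p$, the sample $\xi^*$
includes each $i$ independently with probability $p_i$. The vector $\eps$
consists of independent uniform signs, independent of the sample it multiplies.
Products and functions of vectors, such as $\eps\xi$, $u^2$, $|u|$ and
$u_\pm=\max(\pm u,0)$, are taken coordinatewise. The letter $C$ denotes a
universal constant whose value may change between occurrences.

\subsection{Negative Dependence}

\begin{definition}[Negative correlation]
  A sample $\xi$ is {\bf negatively correlated} when, for every set $A$,
  \[
  \P(A\subset\xi)\le\prod_{i\in A}p_i
  \qquad\text{and}\qquad
  \P(A\cap\xi=\emptyset)\le\prod_{i\in A}(1-p_i).
  \]
\end{definition}
This is also called negative cylinder dependence. It is the guarantee usually
proved for dependent rounding schemes \citep{CVZ10}.

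\begin{definition}[Negative association]
  A sample $\xi$ is {\bf negatively associated} when
  $\E[f(\xi)g(\xi)]\le\E f(\xi)\,\E g(\xi)$ for all nondecreasing $f,g$ which
  depend on disjoint sets of coordinates.
\end{definition}
Negative association implies negative correlation, and is preserved when
independent samples from disjoint populations are combined \citep{JP83}. A
sample is {\bf strongly Rayleigh} when the polynomial $\E\prod_{i\in\xi}y_i$
has no zero with all $\operatorname{Im}y_i>0$. Determinantal samples with
Hermitian kernels have this property \citep{BBL09}, as do conditional Poisson
and pivotal samples \citep{BJ12}.

\begin{proposition}[\citealt{BBL09}]
  \label{prop:sr}
  A strongly Rayleigh sample is negatively associated. It is also the
  restriction to $\{1,\ldots,M\}$ of a strongly Rayleigh sample of fixed size
  from a larger population.
\end{proposition}

We record the standard scalar consequences of negative correlation
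\citep{PS97}. For $u\ge0$, expand $\prod_i(1+(e^{u_i}-1)\xi_i)$. For $u\le0$,
expand $\prod_i(e^{u_i}+(1-e^{u_i})(1-\xi_i))$. All coefficients are
nonnegative, so
\begin{equation}
  \label{eq:laplace}
  \E e^{\ip{u}{\xi}}\le\E e^{\ip{u}{\xi^*}}\le\exp\ip{p}{e^u-1}
  \qquad\text{if $u\ge0$ or $u\le0$.}
\end{equation}
Now let $\norm{u}_\infty\le1$, with arbitrary signs. Since $e^y-1-y\le y^2$ on
$[-1,1]$,
\begin{equation}
  \label{eq:bernstein}
  \E e^{\ip{u}{X}}\le\exp\ip{p}{u^2}
  \qquad\text{for each of}\quad X=\xi^*-p,\quad X=\tfrac12(\xi-p),\quad X=\eps\xi .
\end{equation}
The first case follows from independence. The second follows from
\eqref{eq:laplace} for $u_+$ and $-u_-$ and the Cauchy--Schwarz inequality. The
third is \eqref{eq:laplace} for the vector $\log\cosh u$.

\subsection{Empirical Processes}

Fix the population $z_1,\ldots,z_M$; the design may depend on it in any way.
The {\bf risk} of a loss function $h$ and its unbiased Horvitz--Thompson
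estimate are
\[
R(h)=\frac1M\sum_{i=1}^M h(z_i),\qquad
\widehat R(h)=\frac1M\sum_{i\in\xi}\frac{h(z_i)}{p_i}.
\]
To a bounded class $\cH$ we attach the set $T\subset\R^M$ of vectors
$t=(-h(z_i)/(Mp_i))_{i\le M}$, $h\in\cH$. The {\bf generalization error} is
then
\[
\Gamma(\cH)=\sup_{h\in\cH}\big(R(h)-\widehat R(h)\big)=\sup_{t\in T}\ip{t}{\xi-p}.
\]
We write $\Gamma^*(\cH)$ for the same quantity with $\xi^*$ in place of $\xi$.
Deviations in the other direction correspond to the class $-\cH$. For any
bounded $T\subset\R^M$, put
\[
\sigma=\sigma(T)=\sup_{t\in T}\ip{p}{t^2}^{1/2},\qquad
B=B(T)=\sup_{t\in T}\norm{t}_\infty .
\]
For losses in $[0,1]$ and $p_i=n/M$, these satisfy $\sigma\le n^{-1/2}$ and
$B\le n^{-1}$. We call a finite set $T$ {\bf homogeneous} if some group of
coordinate permutations which fix $p$ acts transitively on it.

\subsection{Rademacher Complexity}

\begin{definition}[Empirical Rademacher complexity]
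  For $T\subset\R^M$ and a set of indices $I$, let
  \[
  b(T,I)=\E_\eps\sup_{t\in T}\sum_{i\in I}\eps_it_i,
  \]
  with $b(\emptyset,I)=0$. The {\bf empirical Rademacher complexity} of $\cH$
  is $\widehat\Rad(\cH)=b(T,\xi)$, where $T$ is the set attached to $\cH$.
\end{definition}
Always $b\ge0$, and $\widehat\Rad(\cH)$ involves the losses only at the sampled
points. When $n=\sum_ip_i$ is an integer, we also put
$\Rad_n(\cH)=\E\sup_{t\in T}\sum_{j\le n}\eps_jt_{i_j}$, where the indices
$i_j$ are independent with law $p/n$. For equal inclusion probabilities this is
the quantity in \S\ref{sec:introduction}.

\subsection{Convex Order}

\begin{definition}[Convex order]
  For integrable random vectors in $\R^M$, write $X\preceq Y$ when
  $\E\Psi(X)\le\E\Psi(Y)$ for every convex $\Psi:\R^M\to\R$.
\end{definition}

\begin{proposition}[\citealt{Strassen65}]
  \label{prop:strassen}
  $X\preceq Y$ if and only if $X$ and $Y$ can be coupled so that
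  $\E[Y\mid X]=X$.
\end{proposition}
A supremum of affine functions is convex, and so is its exponential. A single
comparison in convex order therefore transfers expected errors, penalized
errors and exponential moments, for all classes together.

\section{Risk Bounds}
\label{sec:results}

We first compare $\xi$ with $\xi^*$, and then compare it with its own
symmetrization $\eps\xi$. The auxiliary lemmas for both arguments are collected
in \S\ref{sec:tools}.

\subsection{Comparison with Independent Sampling}

Our main result is the following.

\begin{theorem}
  \label{thm:compare}
  Every negatively correlated sample satisfies
  \[
  \xi-p\preceq C(\xi^*-p).
  \]
\end{theorem}

Some constant is unavoidable. With $C=1$, Prop.~\ref{prop:strassen} would give
a coupling with $\E[\xi^*\mid\xi]=\xi$, and this forces $\xi^*=\xi$.

Thm.~\ref{thm:compare} follows from a description of all the random weights
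which admit such a comparison.

\begin{theorem}
  \label{thm:characterize}
  Let $p\in(0,1/2]^M$, let $w$ be a random vector in $[0,\infty)^M$, and let
  $K\ge1$. Consider the conditions:
  \begin{enumerate}
  \item[(a)] $\E\exp(\ip{u}{w-p}/K)\le\exp\ip{p}{u^2}$ whenever
    $\norm{u}_\infty\le1$;
  \item[(b)] $w$ can be coupled with a random set $S$ so that
    $w_i\le K\,\P(i\in S\mid w)$ for all $i$, and
    $\P(A\subset S)\le\prod_{i\in A}p_i$ for all $A$.
  \end{enumerate}
  Together they imply $w-p\preceq CK(\xi^*-p)$. Conversely,
  $w-p\preceq K(\xi^*-p)$ implies both.
\end{theorem}

The usual proofs for independent data exchange or resample one point at a time.
Negative correlation does not support this, because it need not survive
conditioning. We instead split each $t\in T$ into two parts. The first can be
handled by chaining, which needs only (a). The second has small mean absolute
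value, and its positive part can be handled by (b). It is enough to do this for
homogeneous $T$ and with additive errors, since both restrictions disappear on
passing to many independent copies of the sample.

\begin{proof}[Proof of Thm.~\ref{thm:characterize}]
  For the converse, (a) follows from \eqref{eq:bernstein}. In the coupling of
  Prop.~\ref{prop:strassen} we have $K\,\P(i\in\xi^*\mid w)=w_i+(K-1)p_i$, so
  (b) holds with $S=\xi^*$.

  Now assume (a) and (b). Let $T\ne\{0\}$ be homogeneous, and put
  $G=\E\max_{t\in T}\ip{t}{\xi^*-p}\ge0$ and $\Lambda=G+\sigma+B$. We claim that
  \begin{equation}
    \label{eq:hom-compare}
    \E\max_{t\in T}\ip{t}{w-p}\le CK\Lambda .
  \end{equation}

  {\em Splitting the class.} Let $\eta$ include each $i$ independently with
  probability $2p_i$, and realize $\xi^*$ as $\eta(1+\eps)/2$. Then
  $\eps\eta=2(\xi^*-p)-(\eta-2p)$. Define
  \[
  T_I=\{t\in T:\ip{t}{I-2p}\ge-3\sigma\}.
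  \]
  By Chebyshev's inequality each fixed $t$ lies in $T_\eta$ with probability at
  least $7/9$. Moreover,
  \[
  \E\, b(T_\eta,\eta)\le2\,\E\Big(\max_{t\in T}\ip{t}{\xi^*-p}\Big)_++3\sigma
  \le 2G+5\sigma ,
  \]
  because the negative part of the maximum is at most $|\ip{t}{\xi^*-p}|$ for
  any one $t\in T$. By \eqref{eq:laplace}, $\eta$ satisfies the hypothesis
  \eqref{eq:lower-tail} of Lem.~\ref{lem:split} with $x=2$. That lemma, with (a)
  and \eqref{eq:bernstein}, gives $t=g(t)+v(t)$ such that
  \begin{equation}
    \label{eq:three}
    \max_t\ip{p}{|v(t)|}\le C\Lambda,\quad
    \E\max_t|\ip{g(t)}{\xi^*-p}|\le C\Lambda,\quad
    \E\max_t|\ip{g(t)}{w-p}|\le CK\Lambda .
  \end{equation}
  Since $\ip{v(t)}{\xi^*}=\ip{t}{\xi^*-p}-\ip{g(t)}{\xi^*-p}+\ip{v(t)}{p}$, it
  follows that $\E\max_t\ip{v(t)}{\xi^*}\le C\Lambda$.

  {\em Removing the negative part.} Order $T$, and let $\hat t$ be the first
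  maximizer of $\ip{v(t)_+}{\xi^*}$. Fix $t$ and $i$ with $v_i(t)<0$. Deleting
  $i$ from $\xi^*$ leaves the score of $t$ unchanged and raises no other score.
  Thus if $\hat t=t$ when $i$ is present, then $\hat t=t$ when it is absent. By
  independence, $\P(\hat t=t,\ i\in\xi^*)\le p_i\,\P(\hat t=t)$. Multiplying by
  $v_i(t)_-$ and summing gives
  $\E\ip{v(\hat t)_-}{\xi^*}\le\E\ip{v(\hat t)_-}{p}\le C\Lambda$. Therefore
  \begin{equation}
    \label{eq:positive}
    \E\max_t\ip{v(t)_+}{\xi^*}
    =\E\ip{v(\hat t)}{\xi^*}+\E\ip{v(\hat t)_-}{\xi^*}\le C\Lambda .
  \end{equation}

  {\em Transfer to $w$.} By (b), Jensen's inequality, Lem.~\ref{lem:positive}
  and \eqref{eq:positive},
  \[
  \E\max_t\ip{v(t)_+}{w}\le K\,\E\max_t\ip{v(t)_+}{S}\le CK\Lambda .
  \]
  As $w\ge0$, we have
  $\ip{t}{w-p}\le\ip{g(t)}{w-p}+\ip{v(t)_+}{w}+\ip{|v(t)|}{p}$. With
  \eqref{eq:three}, this proves \eqref{eq:hom-compare}.

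  {\em Independent copies.} The concatenation of $N$ independent copies of $w$
  satisfies (a) and (b) with the same $K$. For finite $U\subset\R^M$, the set
  $T$ of all rearrangements of one sequence in $U^N$ is homogeneous, with
  $\sigma(T)\le\sqrt N\sigma(U)$ and $B(T)\le B(U)$. The additive term in
  \eqref{eq:hom-compare} is then $O(\sqrt N)$. Also $w$ is bounded, by (b). So
  Lem.~\ref{lem:lift} applies to $X=w-p$ and $Y=CK(\xi^*-p)$ with $\Delta=0$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:compare}]
  If all $p_i\le1/2$, then $w=\xi$ satisfies (a) with $K=2$ by
  \eqref{eq:bernstein}, and (b) with $S=\xi$. In general, write
  $\xi-p=X_1+X_2$ and $\xi^*-p=Y_1+Y_2$, with the two terms supported on
  $\{p_i\le1/2\}$ and $\{1/2<p_i<1\}$. The first case gives $X_1\preceq CY_1$.
  Applied to the complement of $\xi$, which is also negatively correlated, it
  gives $X_2\preceq CY_2$. For convex $\Psi$,
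  \[
  \E\Psi(X_1+X_2)\le\tfrac12\E\Psi(2CY_1)+\tfrac12\E\Psi(2CY_2)
  \le\E\Psi(2C(Y_1+Y_2)).
  \]
  The last step is Jensen's inequality, as $Y_1$ and $Y_2$ are independent and
  centered.
\end{proof}

Combining the comparison with concentration for independent variables gives a
risk bound. The details are in the Appendix.

\begin{corollary}
  \label{cor:risk}
  Let $\xi$ be negatively correlated and $x\ge1$. With probability at least
  $1-e^{-x}$, every $h\in\cH$ satisfies
  \[
  R(h)\le\widehat R(h)+C\big(\E\Gamma^*(\cH)+\sigma\sqrt x+Bx\big).
  \]
  If $n=\sum_ip_i$ is an integer, then $\E\Gamma^*(\cH)\le3\Rad_n(\cH)$.
\end{corollary}

\subsection{Empirical Rademacher Bounds}

The complexity in Cor.~\ref{cor:risk} belongs to a sample that was never drawn.
It may depend on labels that were never collected. For most of the designs
mentioned above, it can be replaced by the complexity of the sample in hand.

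\begin{theorem}
  \label{thm:empirical}
  Suppose that $\xi$ is negatively associated and has fixed size, or that it is
  strongly Rayleigh. Then
  \[
  \xi-p\preceq C\eps\xi ,
  \]
  and in particular $\E\Gamma(\cH)\le C\,\E\widehat\Rad(\cH)$. Moreover, for
  $x>0$, with probability at least $1-e^{-x}$, every $h\in\cH$ satisfies
  \[
  R(h)\le\widehat R(h)+C\big(\widehat\Rad(\cH)+\sigma\sqrt x+Bx\big).
  \]
\end{theorem}

For independent data, the last statement follows from the bound in expectation
and the concentration of $\widehat\Rad$. We know of no such concentration
result under negative association. Instead we prove the bound in expectation
conditionally on an arbitrary event of probability at least $e^{-x}$. The role
of the ghost sample is played by a random half of $\xi$. Because the size is
fixed, observing one half tells us only that its points are present, and this
can only discourage the other points.

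\begin{proof}[Proof of Thm.~\ref{thm:empirical}]
  By Prop.~\ref{prop:sr} we may assume that $\xi$ is negatively associated with
  size $n$, extending the vectors $t$ by zeros if necessary. Let $F$ be an
  event determined by $\xi$ with $\P(F)\ge e^{-x}$, and write $\E_F$ for
  expectation given $F$. We will show that
  \begin{equation}
    \label{eq:conditional}
    \E_F\sup_{t\in T}\ip{t}{\xi-p}\le C\Lambda,\qquad
    \Lambda=\E_F\,b(T,\xi)+\sigma\sqrt x+Bx .
  \end{equation}

  Suppose first that $T\ne\{0\}$ is homogeneous and $x\ge2$. Conditioning on $F$
  multiplies the bounds \eqref{eq:laplace} and \eqref{eq:bernstein} by at most
  $e^x$. So Lem.~\ref{lem:split} applies with $T_I=T$ and with $\eta$
  distributed as $\xi$ given $F$. It gives $t=g(t)+v(t)$ and $\beta=C\Lambda/x$
  such that $\norm{v(t)}_\infty\le\beta$ and
  \begin{equation}
    \label{eq:three-again}
    \max_t\ip{p}{|v(t)|}+\E_F\max_t|\ip{g(t)}{\xi-p}|
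    +\E_F\max_t|\ip{g(t)}{\eps\xi}|\le C\Lambda .
  \end{equation}
  It remains to bound $\E_F\max_t\ip{|v(t)|}{\xi}$.

  Put $\xi^\pm=\xi(1\pm\eps)/2$. Since
  $\P(\xi^+=A\mid\xi)=2^{-n}\mathbf 1\{A\subset\xi\}$, the law of $\xi$ given
  $\xi^+=A$ is its law given $A\subset\xi$. For $u\in[0,1]^M$, negative
  association and \eqref{eq:laplace} then give
  \begin{equation}
    \label{eq:ghost}
    \E\big[e^{\ip{u}{\xi^-}}\bigm|\xi^+=A\big]
    =\E\big[e^{\sum_{i\notin A}u_i\xi_i}\bigm|A\subset\xi\big]
    \le\E e^{\sum_{i\notin A}u_i\xi_i}\le e^{2\ip{p}{u}} .
  \end{equation}
  Let $\hat t$ maximize $\ip{|v(t)|}{\xi^+}$, chosen as a function of $\xi^+$
  alone. We may take $u=|v(\hat t)|/\beta$ in \eqref{eq:ghost}. By Jensen's
  inequality,
  \[
  \E_F\ip{|v(\hat t)|}{\xi^-}
  \le\beta\log\Big(e^x\,\E e^{\ip{|v(\hat t)|}{\xi^-}/\beta}\Big)
  \le\beta x+2\max_t\ip{p}{|v(t)|}\le C\Lambda .
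  \]
  Given $F$, the halves $\xi^+$ and $\xi^-$ have the same law, and
  $\xi^+=\eps\xi+\xi^-$. Hence
  \begin{align*}
    \E_F\max_t\ip{|v(t)|}{\xi}
    &\le2\,\E_F\ip{|v(\hat t)|}{\xi^+}\\
    &\le2\,\E_F\max_t\ip{|v(t)|}{\eps\xi}+C\Lambda\\
    &\le2\,\E_F\max_t\ip{v(t)}{\eps\xi}+C\Lambda
    &&\text{(contraction)}\\
    &\le2\,\E_F\,b(T,\xi)+C\Lambda
    &&\text{(by \eqref{eq:three-again}).}
  \end{align*}
  The contraction principle used here says that applying $1$-Lipschitz maps to
  the coordinates does not increase $b$ \citep[Lemma 26.9]{SB14}. This proves
  \eqref{eq:conditional} in the homogeneous case.

  Now let $U$ be any finite set and $x\ge0$. The concatenation of $N$
  independent copies of $\xi$ is negatively associated and has fixed size. The
  event that $F$ holds for every copy has probability at least $e^{-Nx}$, and
  the copies remain independent given it. Apply the homogeneous case, with
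  parameter $\max(2,Nx)$, to the rearrangements of a sequence in $U^N$. The
  additive term is at most $N\Delta+O(\sqrt N)$, where
  $\Delta=C(\sigma(U)\sqrt x+B(U)x)$. So Lem.~\ref{lem:lift} applies to the laws
  of $X=\xi-p$ and $Y=C\eps\xi$ given $F$. When $F$ is the sure event and $x=0$,
  it yields the convex order. In general it yields \eqref{eq:conditional} for
  every finite $T$, and by approximation for every bounded $T$.

  Finally, let $F$ be the event
  $\{\Gamma(\cH)>C(\widehat\Rad(\cH)+\sigma\sqrt x+Bx)\}$, with the constant of
  \eqref{eq:conditional}. If $\P(F)\ge e^{-x}$, averaging over $F$ contradicts
  \eqref{eq:conditional}.
\end{proof}

\begin{corollary}
  In the setting of Thm.~\ref{thm:empirical}, suppose that $p_i=n/M$ and that
  the losses lie in $[0,1]$. For $0<x\le n$, with probability at least
  $1-e^{-x}$, every $h\in\cH$ satisfies
  \[
  R(h)\le\widehat R(h)+C\,\widehat\Rad(\cH)+C\sqrt{x/n}.
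  \]
\end{corollary}

The hypothesis of Thm.~\ref{thm:empirical} cannot be relaxed to that of
Thm.~\ref{thm:compare}. The Appendix gives an example.

\begin{proposition}
  \label{prop:counter}
  Over negatively correlated samples of fixed size and finite classes, the
  ratio $\E\Gamma(\cH)/\E\widehat\Rad(\cH)$ is unbounded.
\end{proposition}

\subsection{Necessary Chaining and Selector Inequalities}
\label{sec:tools}

We rely on two deep theorems about independent variables. The first describes
when a Rademacher average is small.

\begin{proposition}[\citealt{BL14}]
  \label{prop:bl}
  Let $T$ be finite and nonempty and let $I$ be a set of indices. The
  restriction of each $t\in T$ to $I$ can be written as $t'+t''$, and there are
  partitions $\mathcal A_j$ of $T$ with $|\mathcal A_j|\le2^{2^j}$, such that
  for all $t\in T$,
  \[
  \norm{t''}_1+\sum_{j\ge0}2^{j/2}
  \operatorname{diam}_2\{s':s\in A_j(t)\}\le C\,b(T,I).
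  \]
  Here $A_j(t)$ is the cell of $\mathcal A_j$ containing $t$.
\end{proposition}

From it we derive a splitting of $T$ which does not depend on the realized
sample.

\begin{lemma}
  \label{lem:split}
  Let $T$ be homogeneous and $x\ge2$. Let $\eta$ be a random set with
  \begin{equation}
    \label{eq:lower-tail}
    \E e^{-\ip{u}{\eta}}\le\exp\big(x-\tfrac12\ip{p}{u}\big)
    \qquad\text{for all }u\in[0,1]^M .
  \end{equation}
  For each $I$ let $T_I\subset T$, and suppose $\E|T_\eta|\ge\frac34|T|$. Put
  $\Lambda=\E\,b(T_\eta,\eta)+\sigma\sqrt x+Bx$. Then each $t\in T$ can be
  written as $g(t)+v(t)$ so that:
  \begin{enumerate}
  \item[(i)] $\ip{p}{|v(t)|}\le C\Lambda$ and $\norm{v(t)}_\infty\le C\Lambda/x$;
  \item[(ii)] $\E\max_t|\ip{g(t)}{X}|\le C\Lambda$ for every random vector $X$
    satisfying $\E e^{\ip{u}{X}}\le\exp(x+\ip{p}{u^2})$ for all
    $\norm{u}_\infty\le1$.
  \end{enumerate}
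\end{lemma}

Since $1-e^{-y}\ge y/2$ on $[0,1]$, \eqref{eq:laplace} implies
\eqref{eq:lower-tail}. The proof of the lemma follows the strategy of the
decomposition theorems of \citet{BednorzMartynek22} and
\citet[Ch.~11]{Talagrand21}: use truncated distances, and pass from random to
deterministic distances by a lower-tail bound. Those theorems concern
independent summands and the symmetrized process over the whole class. We need
dependent and conditioned $\eta$ for Thm.~\ref{thm:empirical}, and the subsets
$T_I$ for the one-sided comparison in Thm.~\ref{thm:characterize}.

The second theorem concerns sums without cancellation.

\begin{proposition}[\citealt{PP24}]
  \label{prop:pp}
  There is a universal $L$ with the following property. Let $V_\theta$ include
  each element of a finite set $V$ independently with probability
  $\theta\in(0,1)$. Let $\Phi(A)=\max_{t}\sum_{i\in A}t_i$, the maximum being
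  over finitely many nonnegative vectors, not all zero. Then there is a family
  $\mathcal G$ of subsets of $V$ with $\sum_{A\in\mathcal G}\theta^{|A|}\le1/2$
  such that every set on which $\Phi\ge L\,\E\Phi(V_\theta)$ contains a member
  of $\mathcal G$.
\end{proposition}

\begin{lemma}
  \label{lem:positive}
  If $\P(A\subset S)\le\prod_{i\in A}p_i$ for all $A$, then for every finite
  $T\subset[0,\infty)^M$,
  \[
  \E\max_{t\in T}\ip{t}{S}\le L\,\E\max_{t\in T}\ip{t}{\xi^*}.
  \]
\end{lemma}

The last lemma is the reduction to homogeneous sets. The device is due to
\citet{Liu25}, and \citet{vanHandel25} used it to compare sub-Gaussian with
Gaussian vectors in convex order. A {\bf type class} in $U^N$ is the set of all
rearrangements of one sequence $(t^1,\ldots,t^N)$.

\begin{lemma}
  \label{lem:lift}
  Let $X,Y$ be bounded random vectors in $\R^M$, with independent copies $X^j$
  and $Y^j$. Let $U\subset\R^M$ be finite. Suppose that, uniformly over type
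  classes $T\subset U^N$,
  \[
  \E\max_{t\in T}\sum_{j\le N}\ip{t^j}{X^j}
  \le\E\max_{t\in T}\sum_{j\le N}\ip{t^j}{Y^j}+N\Delta+o(N).
  \]
  Then $\E\Psi(X)\le\E\Psi(Y)+\Delta$ for every function
  $\Psi(y)=\max_{u\in U}(\ip{u}{y}-c_u)$. If the hypothesis holds with
  $\Delta=0$ for every finite $U$, then $X\preceq Y$.
\end{lemma}

\section{Discussion}
\label{sec:discussion}

We now compare these results with what was known, work out some consequences,
and note what remains open.

\subsection{Relationship with Existing Work}

\begin{table}[tb]
  \caption{Guarantees for negatively dependent samples.}
  \label{tab:comparison}
  \vskip 0.1in
  \resizebox{\textwidth}{!}{
    \begin{tabular}{lll}
      \hline
      Design & Reference & Scope\\
      \hline
      Uniform, without replacement & \citet{Hoeffding63} & All convex functions\\
      Negatively associated & \citet{Shao00} & Convex functions of one sum\\
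      Conditional Poisson and related & \citet{CBP16} & VC classes, with a factor $\sqrt{\log M}$\\
      Determinantal & \citet{TBA19,BGST24} & Finite-dimensional or Lipschitz families\\
      Strongly Rayleigh, bounded influence & \citet{KS18,KKS22,AK25} & Spectral norm\\
      Negatively correlated & Thm.~\ref{thm:compare} & All convex functions\\
      Negatively associated, fixed size & Thm.~\ref{thm:empirical} & All classes, observed complexity\\
      \hline
    \end{tabular}}
\end{table}

Table~\ref{tab:comparison} lists the closest results. The comparison of
\citet{Hoeffding63} with sampling with replacement has constant one and extends
to vectors, but it uses the symmetry of the uniform design. \citet{Shao00}
compares negatively associated with independent variables, again with constant
one, for convex functions of a real sum. Thm.~\ref{thm:compare} covers
arbitrary convex functions of the whole vector under a weaker assumption than
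either, at the price of a constant.

In learning from surveys, \citet{CBP16} bound the risk of Horvitz--Thompson
minimizers over VC classes. Their union bound runs over the labelings of the
population, so the rate depends on $\log M$. For determinantal coresets,
\citet{TBA19} and \citet{BGST24} combine scalar concentration with a
discretization of the class. The latter paper obtains rates {\em faster} than
independent sampling for suitable kernels and smooth losses. Our results do not
capture that gain. They show that there is at most a constant-factor loss,
whatever the kernel and the class.

For matrices, \citet{HO14} treated pipage rounding by an argument specific to
that algorithm. \citet{KS18} proved a matrix Chernoff bound for strongly
Rayleigh samples with an extra logarithm, which \citet{KKS22} removed under a
bound on conditional influences. \citet{AK25} proved Bernstein-type versions.
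These last three results use the behavior of the design under conditioning, as
does the Lipschitz concentration inequality of \citet{PemantlePeres14}. As far
as we know, Cor.~\ref{cor:matrix} below is the first to use negative
correlation alone.

A separate line of work proves uniform convergence under Dobrushin's condition
and its variants \citep{DDDJ19,Dobrushin26}. There the dependence must be weak
but may have either sign. Here it has one sign but may be strong: in a sample
of fixed size, each indicator $\xi_i$ is determined by the others.

\subsection{Examples and Algorithms}

Consider first binary classification with a class of VC dimension $d$, and a
negatively correlated design with $p_i=n/M$. Since
$\Rad_n(\cH)\le C\sqrt{d/n}$ \citep{BM02}, Cor.~\ref{cor:risk} shows that for
$1\le x\le n$, with probability at least $1-2e^{-x}$,
\[
\sup_{h\in\cH}|R(h)-\widehat R(h)|\le C\sqrt{\frac{d+x}{n}} .
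\]
This is the optimal rate for independent data, and it does not involve $M$.

Next consider coresets for nonnegative losses. Normalizing each loss by its
risk, Thm.~\ref{thm:compare} shows that the expected worst relative error
$\E\sup_h|\widehat R(h)/R(h)-1|$ is at most $C$ times its value under
independent inclusion. Bounds on this expectation therefore need no new
analysis when the design is made repulsive. The same is true of the penalized
suprema used to prove fast rates. With $\widehat R^*$ the estimate based on
$\xi^*$, and for any $\lambda>0$,
\[
\E\sup_{h\in\cH}\big(R(h)-\widehat R(h)-\lambda R(h)\big)
\le C\,\E\sup_{h\in\cH}\Big(R(h)-\widehat R^*(h)-\frac\lambda C R(h)\Big).
\]
Only deviations in one direction appear on the right.

Least-squares regression and graph sparsification call for the spectral norm.

\begin{corollary}
  \label{cor:matrix}
  Let $\xi$ be negatively correlated. Let $A_1,\ldots,A_M$ be symmetric
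  $d\times d$ matrices with $\norm{A_i}\le a$, and put
  $s^2=\norm{\sum_ip_i(1-p_i)A_i^2}$. Then for $y>0$,
  \[
  \P\Big(\Big\lVert\sum_i(\xi_i-p_i)A_i\Big\rVert\ge Cy\Big)
  \le2d\exp\Big(-\frac{y^2}{2s^2+2ay/3}\Big).
  \]
\end{corollary}
\begin{proof}
  Assume $s>0$, as otherwise the sum vanishes. The trace exponential is convex.
  For $0<\lambda<3/a$, Thm.~\ref{thm:compare} and the bound for independent
  summands \citep[\S6.6]{Tropp15} give
  \[
  \E\operatorname{tr}e^{(\lambda/C)\sum_i(\xi_i-p_i)A_i}
  \le\E\operatorname{tr}e^{\lambda\sum_i(\xi_i^*-p_i)A_i}
  \le d\exp\Big(\frac{\lambda^2s^2}{2(1-\lambda a/3)}\Big).
  \]
  Apply Markov's inequality with $\lambda=y/(s^2+ay/3)$, and repeat with
  $-A_i$.
\end{proof}

Finally, Thm.~\ref{thm:empirical} allows model selection when only the sampled
points are labeled. For losses in $[0,1]$, the quantities $\sigma$ and $B$ are
at most $\bar\sigma=M^{-1}(\sum_i1/p_i)^{1/2}$ and
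$\bar B=1/(M\min_ip_i)$, which are known from the design. By a union bound, the
value returned by Algorithm~\ref{alg:select} bounds the risk of the returned
rule with probability at least $1-e^{-x}$.

\begin{algorithm}[tb]
  \caption{Model selection from a repulsive sample}
  \label{alg:select}
  \begin{algorithmic}
    \STATE {\bfseries Input:} a design as in Thm.~\ref{thm:empirical}, classes
    $\cH_1,\ldots,\cH_k$ with values in $[0,1]$, a level $x>0$
    \STATE Draw $\xi$, obtain the labels of its points, and set $y=x+\log k$
    \FOR{$j=1$ {\bfseries to} $k$}
    \STATE Fit any $h_j\in\cH_j$ to the sample
    \STATE Set $Q_j=\widehat R(h_j)+C\big(\widehat\Rad(\cH_j)+\bar\sigma\sqrt y+\bar By\big)$
    \ENDFOR
    \STATE {\bfseries Output:} the pair $(h_j,Q_j)$ with the smallest $Q_j$
  \end{algorithmic}
\end{algorithm}

\subsection{Conclusion}

We have shown that the inequalities which give Chernoff bounds for one function
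also control every convex function of the sampling error, up to a universal
rescaling. For negatively associated designs of fixed size, the risk can
further be bounded by the Rademacher complexity of the observed sample. Our
constant inherits those of Props.~\ref{prop:bl} and~\ref{prop:pp}. We have not
evaluated it, and the proof will not give a value of practical size. Finding a
good constant for determinantal designs remains open, as does removing the
fixed-size assumption under negative association.

\clearpage
\appendix

\section{Additional Proofs}

\begin{proof}[Proof of Lem.~\ref{lem:split}]
  Assume $T\ne\{0\}$. Increasing $x$ by a factor of at most two, we may take it
  to be a power of two. Put $r_k=2^kx$ and $D=B+\sigma/\sqrt x$, so that
  $xD\le\Lambda$. For $a>0$ define
  \[
  \phi_a(t)=\sum_ip_i\min(t_i^2/a^2,1),\qquad
  \phi_a^I(t)=\sum_{i\in I}\min(t_i^2/a^2,1).
  \]
  Both are continuous and nonincreasing in $a$, and their square roots are
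  subadditive in $t$.

  Let $\nu$ be the uniform distribution on $T$. Set $a_0=D$. For $k\ge1$, let
  $a_k$ be the least $a\ge4^{-k}D$ such that
  \begin{equation}
    \label{eq:scale}
    \nu\{s:\phi_a(s-t)\le26r_k\}\ge e^{-3r_k}.
  \end{equation}
  By homogeneity the condition does not depend on $t\in T$. It holds at $a=D$,
  because $\phi_D(s-t)\le4\sigma^2/D^2\le4x$. It weakens as $k$ grows, so
  $a_0\ge a_1\ge\cdots$. Put $J=\sum_{k\ge0}r_ka_k$. We first show that
  $J\le C\Lambda$, and then construct the splitting with $J$ in place of
  $\Lambda$.

  {\em Scales for a fixed sample.} Fix $I$ with $T_I\neq\emptyset$, and apply
  Prop.~\ref{prop:bl} to $T_I$. For $t\in T_I$ and $k\ge1$, let $W_k(t)$ be the
  cell containing $t$ in the partition $\mathcal A_j$ with $2^j=r_k$. There are
  at most $e^{r_k}$ such cells. Define
  \[
  d_k(t)=\operatorname{diam}_2\{s':s\in W_k(t)\},\quad
  q_k(t)=\inf\{a>0:\phi_a^I(t'')\le r_k\},\quad
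  c_k(t)=\max\Big(\frac{d_k(t)}{\sqrt{r_k}},\,q_k(t)\Big).
  \]
  If $0<a<q_k(t)$, then $r_k<\phi_a^I(t'')$. As the $r_k$ grow geometrically,
  \[
  \sum_{k\ge1}r_kq_k(t)=\int_0^\infty\sum_{k\ge1}r_k\mathbf 1\{a<q_k(t)\}\,da
  \le2\int_0^\infty\phi_a^I(t'')\,da=4\norm{t''}_1 .
  \]
  Together with Prop.~\ref{prop:bl}, this gives
  \begin{equation}
    \label{eq:sum-c}
    \sum_{k\ge1}r_kc_k(t)\le C\,b(T_I,I).
  \end{equation}
  Let $V_k(t)=\{s\in W_k(t):q_k(s)\le q_k(t)\}$. On $I$ we have
  $s-t=(s'-t')+s''-t''$, so subadditivity gives
  \begin{equation}
    \label{eq:near}
    \phi_a^I(s-t)\le9r_k\qquad\text{for all }s\in V_k(t),\ a>c_k(t).
  \end{equation}
  Call $t\in T_I$ {\em $k$-isolated} if $\nu(V_k(t))<e^{-2r_k}$. Within one
  cell, all $k$-isolated points lie in $V_k(t)$, where $t$ is the $k$-isolated
  point with the largest $q_k$. Hence the $k$-isolated points have total
  $\nu$-measure at most $e^{-r_k}$.

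  {\em Passing to the population scales.} Let
  $\mathcal K=\{k\ge1:a_k>4^{-k}D\}$. For $k\in\mathcal K$ put
  $\tilde a_k=\max(4^{-k}D,a_k/2)<a_k$, so that \eqref{eq:scale} fails at
  $\tilde a_k$. If $\phi_{\tilde a_k}(s-t)>26r_k$, then \eqref{eq:lower-tail}
  and Markov's inequality give
  \[
  \P\big(\phi^\eta_{\tilde a_k}(s-t)\le9r_k\big)\le e^{9r_k+x-13r_k}\le e^{-3r_k}.
  \]
  For each $t$, the quantity
  $m_k(t,\eta)=\nu\{s:\phi^\eta_{\tilde a_k}(s-t)\le9r_k\}$ therefore has mean at
  most $2e^{-3r_k}$. It is at least $e^{-2r_k}$ with probability at most
  $2e^{-r_k}$.

  Draw $t$ from $\nu$, independently of $I=\eta$, and consider the following
  requirements:
  \begin{itemize}
  \item $t\in T_I$;
  \item $b(T_I,I)\le4\Lambda$;
  \item $t$ is not $k$-isolated for any $k\ge1$;
  \item $m_k(t,I)<e^{-2r_k}$ for every $k\in\mathcal K$.
  \end{itemize}
  The probability that one of them fails is at most
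  $\frac14+\frac14+3\sum_{k\ge1}e^{-r_k}<1$. Fix a pair $(t,I)$ which meets all
  four. If $\tilde a_k>c_k(t)$ for some $k\in\mathcal K$, then \eqref{eq:near}
  gives $m_k(t,I)\ge\nu(V_k(t))\ge e^{-2r_k}$, a contradiction. So
  $a_k\le2\tilde a_k\le2c_k(t)$ for $k\in\mathcal K$. By \eqref{eq:sum-c},
  \[
  J\le\sum_{k\ge0}r_k4^{-k}D+2\sum_{k\ge1}r_kc_k(t)\le C\Lambda .
  \]

  {\em The splitting.} Choose $k^*\ge1$ with $e^{3r_{k^*}}\ge|T|$, and put
  $\pi_0(t)=0$ and $\pi_{k^*}(t)=t$. For $1\le k<k^*$, take a maximal family of
  pairwise disjoint balls $\{s\in T:\phi_{a_k}(s-t)\le26r_k\}$, $t\in T$. By
  \eqref{eq:scale} it has at most $e^{3r_k}$ members. Let $\pi_k(t)$ be the
  center of a member which meets the ball around $t$. For every $0\le k\le k^*$,
  the map $\pi_k$ then takes at most $e^{3r_k}$ values, and
  \begin{equation}
    \label{eq:net}
    \phi_{a_k}(t-\pi_k(t))\le104r_k .
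  \end{equation}
  Let $g_k(t)$ be $\pi_k(t)-\pi_{k-1}(t)$ with each coordinate clipped to
  $[-2a_{k-1},2a_{k-1}]$. Define
  \[
  g(t)=\sum_{k=1}^{k^*}g_k(t),\qquad v(t)=t-g(t).
  \]

  To prove (i), say that coordinate $i$ {\em fails} at level $k$ if
  $|t_i-\pi_k(t)_i|>a_k$. No coordinate fails at level $0$. By \eqref{eq:net},
  those failing at level $k$ have total $p$-mass at most $104r_k$. If $i$ never
  fails, it is never clipped, and $v_i(t)=0$. If it first fails at level
  $\ell$, then $\sum_{k<\ell}g_k(t)_i=\pi_{\ell-1}(t)_i$, and so
  \[
  |v_i(t)|\le a_{\ell-1}+\sum_{k\ge\ell}2a_{k-1}\le3\sum_{k\ge\ell-1}a_k\le\frac{3J}{x}.
  \]
  Summing over coordinates,
  \[
  \ip{p}{|v(t)|}\le312\sum_{\ell\ge1}r_\ell\sum_{k\ge\ell-1}a_k
  \le312\sum_{k\ge0}4r_ka_k\le CJ .
  \]

  To prove (ii), consider the vectors $u=g_k(t)/(2a_{k-1})$, $t\in T$. There are
  at most $e^{5r_k}$ of them. Each has $\norm{u}_\infty\le1$ and, by
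  \eqref{eq:net},
  \[
  \ip{p}{u^2}=\phi_{2a_{k-1}}\big(\pi_k(t)-\pi_{k-1}(t)\big)
  \le2(104r_k+104r_{k-1})=312r_k .
  \]
  By Jensen's inequality,
  $\E\max_u|\ip{u}{X}|\le\log(2e^{5r_k}e^{x+312r_k})\le Cr_{k-1}$. Multiplying by
  $2a_{k-1}$ and summing over $k$ gives $\E\max_t|\ip{g(t)}{X}|\le CJ$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:positive}]
  Assume $T\ne\{0\}$ and write $\Phi(A)=\max_{t\in T}\ip{t}{A}$. We first show
  that
  \begin{equation}
    \label{eq:median}
    \P\big(\Phi(S)\ge L\,\E\Phi(\xi^*)\big)\le\tfrac12 .
  \end{equation}
  For $\theta\in(0,1)$, replace each index $i$ by $k_i=\lceil p_i/\theta\rceil$
  copies, and let $V$ be the set of all copies. As $\theta\to0$,
  $1-(1-\theta)^{k_i}\to1-e^{-p_i}<p_i$. Fix $\theta$ so small that
  $1-(1-\theta)^{k_i}\le p_i$ for all $i$.

  For $A\subset V$, let $\widetilde\Phi(A)$ be $\Phi$ evaluated at the set of
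  indices having a copy in $A$. This has the form required by
  Prop.~\ref{prop:pp}: take the maximum over $t\in T$ and over all ways of
  placing each weight $t_i$ on a single copy of $i$. Since $\Phi$ is
  nondecreasing, $\E\widetilde\Phi(V_\theta)\le\E\Phi(\xi^*)$.

  Form $\widetilde S$ by choosing, independently, one uniform copy of each
  $i\in S$. Then $\widetilde\Phi(\widetilde S)=\Phi(S)$. Also
  $\P(A\subset\widetilde S)\le\theta^{|A|}$ for every $A\subset V$, because
  $p_i/k_i\le\theta$. A union bound over the family $\mathcal G$ of
  Prop.~\ref{prop:pp} proves \eqref{eq:median}.

  The concatenation of independent copies $S^1,\ldots,S^N$ also satisfies the
  hypothesis of the lemma. Applying \eqref{eq:median} to the product set $T^N$
  gives $\P(N^{-1}\sum_j\Phi(S^j)\ge L\,\E\Phi(\xi^*))\le1/2$ for every $N$. The
  law of large numbers then gives $\E\Phi(S)\le L\,\E\Phi(\xi^*)$.
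\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:lift}]
  Let $\hat u(y)$ be the first maximizer in the definition of $\Psi(y)$, and let
  $\mu$ be the law of $\hat u(X)$. Choose type classes $T_N$ whose empirical
  distributions $\mu_N$ converge to $\mu$. By the law of large numbers, the
  sequence $(\hat u(X^j))_{j\le N}$ can be turned into a member of $T_N$ by
  changing $o(N)$ entries in expectation. Since $X$ is bounded,
  \[
  \frac1N\,\E\max_{t\in T_N}\sum_j\ip{t^j}{X^j}
  \ge\E\ip{\hat u(X)}{X}-o(1)=\E\Psi(X)+\sum_u\mu(u)c_u-o(1).
  \]
  On the other hand, $\ip{u}{y}\le\Psi(y)+c_u$ for all $u\in U$, so
  \[
  \frac1N\,\E\max_{t\in T_N}\sum_j\ip{t^j}{Y^j}\le\E\Psi(Y)+\sum_u\mu_N(u)c_u .
  \]
  Letting $N\to\infty$ proves the first claim. Every finite convex function on
  $\R^M$ is an increasing limit of maxima of finitely many affine functions, so
  the second claim follows by monotone convergence.
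\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:risk}]
  Write $\Gamma=\Gamma(\cH)$ and $\Gamma^*=\Gamma^*(\cH)$, and assume $B>0$. The
  summands $t_i(\xi_i^*-p_i)$ are independent, centered and bounded by $B$, with
  total variance at most $\sigma^2$. Theorem 1.1 of \citet{KR05} states that,
  for $a>0$,
  \[
  \P(\Gamma^*\ge\E\Gamma^*+a)
  \le\exp\Big(-\frac{a^2}{2(\sigma^2+2B\,\E\Gamma^*)+3Ba}\Big).
  \]
  Hence $\P(\Gamma^*>f(y))\le e^{-y}$, where
  $f(y)=2\E\Gamma^*+\sigma\sqrt{2y}+4By$. Put $s=\sigma+4B$. For $x\ge1$ and
  $y\ge0$ we have $f(x+y)\le f(x)+sy$, so integrating the tail gives
  $\E(\Gamma^*-f(x))_+\le se^{-x}$. By Markov's inequality and
  Thm.~\ref{thm:compare},
  \[
  \P\big(\Gamma>C(f(x)+s)\big)\le\frac{\E(\Gamma/C-f(x))_+}{s}
  \le\frac{\E(\Gamma^*-f(x))_+}{s}\le e^{-x}.
  \]

  For the second claim, let $\Pi$ and $\Pi'$ be independent vectors with
  independent Poisson coordinates of means $p_i$. Since $\P(\Pi_i\ge1)\le p_i$,
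  we can couple coordinatewise so that $\Pi_i\ge1$ implies $\xi_i^*=1$. Then
  $\E[\Pi\mid\xi^*]=\xi^*$, and Jensen's inequality gives
  $\E\Gamma^*\le\E\sup_t\ip{t}{\Pi-\Pi'}=\E\rho(N)$. Here $N$ is Poisson with
  mean $2n$, and $\rho(k)=\E\sup_t\sum_{j\le k}\eps_jt_{i_j}$. The function
  $\rho$ is nondecreasing and subadditive, so
  $\E\rho(N)\le(\E N/n+1)\rho(n)=3\Rad_n(\cH)$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:counter}]
  Arrange the population in $m$ columns of height $r\ge2$. Select one column
  uniformly and include all of it. From each other column include one uniform
  entry, independently. The sample has size $m+r-1$, and every entry has
  inclusion probability $q=1/m+(1-1/m)/r$.

  Fix a set $A$ of entries. Given the selected column, the probability of
  $A\subset\xi$ is a product over columns. Each factor is a nonnegative
  nondecreasing function of the indicator that its column was selected. For
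  $A\cap\xi=\emptyset$ the factors are nonincreasing. These indicators are
  negatively associated \citep{JP83}, so it suffices to check negative
  correlation when $A$ consists of $a$ entries of one column. For $a=1$ both
  inequalities are equalities. For $2\le a\le r$ they read
  \[
  \frac1m\le q^a,\qquad
  \Big(1-\frac1m\Big)\Big(1-\frac ar\Big)\le\Big(1-\frac1m\Big)^a\Big(1-\frac1r\Big)^a .
  \]
  The first holds when $m\ge r^r$. The second holds for all large $m$, since
  $1-a/r<(1-1/r)^a$.

  Choose $\cH$ so that $T$ consists of the indicators of the columns. Then
  $\Gamma(\cH)=r-rq\ge r-2$, whereas $\widehat\Rad(\cH)\le1+\sqrt r$. Let
  $r\to\infty$.
\end{proof}

\end{document}
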